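# When does the bootstrap preserve qualitative robustness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qualitative robustness of bootstrap approximations has so far been shown for continuous functions of the empirical measure. Many estimators for time series are not of this form, because they use the order of the observations. We ask for which processes and block lengths *every* qualitatively robust estimator has a qualitatively robust bootstrap approximation. For a factor of an i.i.d. process with values in a Polish space and entropy $h$, the moving block bootstrap has this property if and only if its block length satisfies $\limsup b_n/\log n\le 1/h$. The stationary bootstrap has it if and only if $b_n=o(\log n)$. For estimators with tight laws, both thresholds disappear when the resample has size $o(n)$. Above the threshold a vanishing fraction of outliers can displace the whole bootstrap distribution, and for the usual block lengths robustness is lost even for the median match length of a coin tossing sequence. Finally, preservation of robustness by short blocks characterizes the factors of i.i.d. processes among all stationary ergodic processes.

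**AMS:** 62G09, 62G35, 60G10, 37A35

## 1 Introduction

An estimator is qualitatively robust if its distribution depends continuously on the distribution of the data, uniformly in the sample size. The notion is due to Hampel (1971). It was carried over to stochastic processes by Papantoni-Kazakos and Gray (1979) and Boente et al. (1987), among others; see Zähle (2015) and Strohriegl and Hable (2016) for later versions of Hampel's theorem.

In applications the distribution of an estimator is often replaced by a bootstrap approximation. Independent data are resampled one by one, following Efron (1979). Dependent data are resampled in blocks, following Künsch (1989), Liu and Singh (1992) and Politis and Romano (1992, 1994). For i.i.d. data, Cuevas and Romo (1993) and Christmann et al. (2011, 2013) derive robustness of the bootstrap approximation from uniform robustness of a plug-in estimator. Strohriegl (2017) treats independent, not identically distributed data, and the moving block bootstrap for $\alpha$-mixing data. Remark 2.3 of that paper states that, in the independent case, robustness of the estimator is passed on to the bootstrap.

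All these results concern functions of the empirical measure, which ignore the order that a block bootstrap is designed to keep. We therefore ask whether passing on robustness is a property of the resampling scheme itself. For which processes and which block lengths does every robust estimator have a robust bootstrap approximation?

The answer depends on the entropy $h$ of the process. Suppose that the process is Bernoulli, that is, a factor of an i.i.d. process, and that $m_n$ observations are resampled in blocks of fixed or random length $L$. We show that robustness is preserved if and only if
$$\min\Big\{\frac{m_n}{n},\ \Pr\big(L>(h^{-1}+\varepsilon)\log n\big)\Big\}\longrightarrow0\qquad\text{for every }\varepsilon>0. \tag{1}$$
The condition is necessary for every stationary ergodic process. The sample space need not be totally bounded, and the contaminated process is arbitrary.

The closest earlier results lie outside robust statistics. For finite alphabets, Ornstein and Weiss (1990) recover a Bernoulli process in the $\bar d$-distance by concatenating observed blocks of logarithmic length. Their work and that of Marton and Shields (1994) identify $(\log n)/h$ as the largest length for which the block distribution can be estimated; see also Shields (1996, Chapter III). Our treatment of short blocks adapts their argument. However, these results concern the law of the resample *given the data*, which is wrong for long blocks whatever $m_n$ is. We show that robustness is decided by the *unconditional* law, and this is why the resample size appears in (1). For long blocks we count strings with many long repetitions, in the manner of Ornstein and Weiss (1993). Smaller resamples are a known remedy for inconsistency of the bootstrap, see Bickel et al. (1997).

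Section 2 contains the definitions and a general criterion. Section 2.1 applies it to independent observations. Section 2.2 contains the main results, Theorems 2.7 and 2.9. The proofs are collected in Section 3.

## 2 Preservation of qualitative robustness by the bootstrap

Let $(\mathcal Z,d)$ be a complete separable metric space with at least two points and $d\le1$. Let $(Z_i)_{i\in\mathbb N}$ be a $\mathcal Z$-valued process with law $P_{\mathbb N}$, and let $P_n$ be the law of $\mathbf W_n=(Z_1,\dots,Z_n)$. A sequence of estimators is any sequence of Borel maps $S_n:\mathcal Z^n\to H$ into a Polish space $(H,d_H)$. We write $\mathcal M(\cdot)$ for the set of probability measures and $d_{\rm BL}$ for the bounded Lipschitz metric.

As in Boente et al. (1987) and Strohriegl (2017), $\mathcal Z^n$ carries the metric
$$d_n(x,y)=\inf\{\varepsilon>0:\ \#\{i: d(x_i,y_i)\ge\varepsilon\}\le\varepsilon n\},$$
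which accounts for both rounding errors and gross errors. Truncating $d$ at $1$ does not change $d_n$. We compute with
$$\rho_n(x,y)=\frac1n\sum_{i=1}^n d(x_i,y_i),\qquad \bar\rho_n(P_n,Q_n)=\min_{X\sim P_n,\,Y\sim Q_n}\mathbb E\rho_n(X,Y).$$
Since $d_n^2\le\rho_n\le2d_n$, Kantorovich duality gives $d_{\rm BL}^2\le\bar\rho_n\le3d_{\rm BL}$ on $\mathcal M(\mathcal Z^n)$. Hence the two distances are interchangeable below.

**Definition 2.1.** A *resampling scheme* is a sequence of random vectors $(I_1,\dots,I_m)\in\{1,\dots,n\}^m$, $m=m_n\to\infty$, independent of the data, such that for a constant $C$
$$\max_{i\le n}\sum_{j=1}^m\Pr(I_j=i)\le C\,\frac mn,\qquad \kappa_n:=\frac1{m^2}\sum_{j,k=1}^m\Pr(I_j=I_k)\to0. \tag{2}$$
The resample is $\mathbf W_n^*=(Z_{I_1},\dots,Z_{I_m})$. Its conditional law given $\mathbf W_n$ is $P_n^*$, and its unconditional law is $\overline P_n$. For data with law $Q_n$ the conditional law is $Q_n^*$.

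The bootstrap approximation is the random measure $\mathcal L_{P_n^*}(S_m)$. (Strohriegl (2017) draws a further i.i.d. sample from $\mathbf W_n^*$. We omit this step, which would destroy the order.) As in that paper, the estimator is not rescaled.

**Definition 2.2.**

(a) The sequence $(S_n)$ is *qualitatively robust* at $P_{\mathbb N}$ if for every $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that, for all $n\ge n_0$ and all $Q_n\in\mathcal M(\mathcal Z^n)$,
$$d_{\rm BL}(P_n,Q_n)<\delta\ \Rightarrow\ d_{\rm BL}(\mathcal L_{P_n}(S_n),\mathcal L_{Q_n}(S_n))<\varepsilon .$$

(b) Its *bootstrap approximation is qualitatively robust* if the same holds with the conclusion
$$d_{\rm BL}\big(\mathcal L(\mathcal L_{P_n^*}(S_m)),\mathcal L(\mathcal L_{Q_n^*}(S_m))\big)<\varepsilon .$$

(c) The scheme *preserves robustness* at $P_{\mathbb N}$ if (a) implies (b) whenever the laws $\mathcal L_{P_n}(S_n)$ form a tight family. It *fully preserves robustness* if (a) always implies (b).

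(d) The scheme *breaks down* at $P_{\mathbb N}$ if there are continuous, qualitatively robust estimators $S_n:\mathcal Z^n\to[0,1]$ with $S_n(\mathbf W_n)\to0$ in probability, a point $z^\circ\in\mathcal Z$ and numbers $\eta_n\to0$ with the following property. Along a subsequence,
$$\mathcal L_{P_n^*}(S_m)\to\delta_0\quad\text{and}\quad\mathcal L_{Q_n^*}(S_m)\to\delta_1\quad\text{in probability},$$
where $Q_n$ is obtained by replacing each observation by $z^\circ$, independently with probability $\eta_n$.

Tightness holds, for instance, for every consistent estimator. Breakdown is a strong form of failure of (c). The bootstrap is consistent for the clean data, and the contamination is of the mildest kind. It preserves independence and stationarity, and it does not increase the $\alpha$-mixing coefficients (Bradley, 2005, Theorem 5.1).

For $A\subset\mathcal Z^m$ let $A^\delta=\{x:\rho_m(x,A)<\delta\}$, with $\emptyset^\delta=\emptyset$.

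**Definition 2.3.** A sequence of closed sets $A_n\subset\mathcal Z^{m_n}$ is *remote* if $P_{m_n}(A_n^{\delta_n})\to0$ for every positive sequence $\delta_n\to0$.

The following criterion says that a scheme preserves robustness exactly if its resamples avoid remote sets. For the necessity we use a Varadarajan property of the resample: there is $P\in\mathcal M(\mathcal Z)$ such that
$$\frac1m\sum_{j=1}^m f(Z_{I_j})\to\int f\,dP\quad\text{in probability, for every Lipschitz function } f. \tag{3}$$

**Theorem 2.4.** *Let $P_{\mathbb N}$ and the resampling scheme be arbitrary.*

1. *If $\overline P_n(A_n)\to0$ for every remote sequence, then the scheme preserves robustness. This is the case if $\bar\rho_m(\overline P_n,P_m)\to0$.*
2. *If $\mathbb E\bar\rho_m(P_n^*,P_m)\to0$, then the scheme fully preserves robustness.*
3. *Assume (3). If $\limsup\overline P_n(A_n)>0$ for some remote sequence, then the scheme does not preserve robustness. If this upper limit equals $1$, the scheme breaks down.*

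**Remark 2.5.** There are schemes with long blocks and $m=n$ which preserve robustness at every process. Choose integers $k,r,b$ depending on $n$, with $r\to\infty$ and $kr^2b/n\to1$. Draw $k$ circular blocks of length $b$, write $r$ copies of each over the first $krb$ observations, and keep the other observations. Then (2) holds and $\rho_n(\mathbf W_n^*,\mathbf W_n)\le krb/n\to0$, so part 1 applies. The conditional variance of the sum of the resample is $kr^2\sim n/b$ times that of one block sum, just as for the moving block bootstrap. The obstruction found below thus comes from the way the usual schemes assemble their blocks.

### 2.1 Efron's bootstrap for independent, not identically distributed processes

Here $m=n$ and the $I_j$ are independent and uniform. We write $\mathbb P_{\mathbf W_n}$ for the empirical measure.

**Theorem 2.6.** *Let $P_{\mathbb N}=\bigotimes_iP^i$, and assume that $d_{\rm BL}(\mathbb P_{\mathbf W_n},P)\to0$ in probability for some $P\in\mathcal M(\mathcal Z)$. If*
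$$\frac1n\sum_{i=1}^n d_{\rm BL}(P^i,P)\to0, \tag{4}$$
*then Efron's bootstrap fully preserves robustness at $P_{\mathbb N}$. Otherwise it breaks down.*

So Remark 2.3 of Strohriegl (2017) extends beyond plug-in estimators exactly under (4). The two examples of that paper satisfy (4). A sequence $(P^i)$ which alternates between two different laws does not.

### 2.2 Block bootstraps for stationary processes

Now let $(Z_i)$ be strictly stationary and ergodic, extended to $i\in\mathbb Z$. Its entropy $h\in[0,\infty]$ is the supremum of the Shannon entropy rates of $(\phi(Z_i))$ over all finite-valued Borel maps $\phi$. Logarithms are natural, and $1/\infty=0$.

The process is *Bernoulli* if it can be realized as $Z_i=g((\xi_{i+j})_{j\in\mathbb Z})$ with i.i.d. $\xi_j$ and measurable $g$. This covers i.i.d. sequences, linear processes and the stationary ARMA and GARCH processes. A non-constant process which is Bernoulli or $\alpha$-mixing has $h>0$.

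Arrange the data on a circle. Let $T_1,T_2,\dots$ be uniform on $\{1,\dots,n\}$ and let $L_1,L_2,\dots$ be copies of a positive integer variable $L$, all independent. The $j$-th block consists of the $L_j$ observations starting at $T_j$. The blocks are concatenated, and the result is cut after $m$ entries. The law of $L$ depends on $n$, and we assume
$$b=b_n:=\mathbb EL\to\infty,\qquad b\le m,\qquad b=o(n),\qquad \mathbb EL^2=O(b^2). \tag{5}$$
Constant $L$ gives the circular moving block bootstrap. Geometric $L$ gives the stationary bootstrap.

**Theorem 2.7.** *Let $(Z_i)$ be stationary and ergodic with entropy $h\in(0,\infty]$, and assume (5).*

1. *If (1) fails, then the block bootstrap breaks down at $P_{\mathbb N}$.*
2. *If (1) holds and the process is Bernoulli, then $\bar\rho_m(\overline P_n,P_m)\to0$ and the block bootstrap preserves robustness. If moreover $\liminf m_n/n>0$, it fully preserves robustness.*

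Evaluating (1) for constant and for geometric $L$ gives the following.

**Corollary 2.8.** *Let $(Z_i)$ be a non-constant Bernoulli process, and assume (5).*

1. *For $m=n$, the moving block bootstrap fully preserves robustness if $\limsup b_n/\log n\le1/h$, and breaks down otherwise.*
2. *For $m=n$, the stationary bootstrap fully preserves robustness if $b_n=o(\log n)$, and breaks down otherwise.*
3. *For $m=o(n)$, both preserve robustness for all block lengths.*

Theorem 2.6 of Strohriegl (2017) requires $b_n$ to grow at least like a power of $n$. For these block lengths the scheme breaks down at every non-constant stationary $\alpha$-mixing process. The restriction to plug-in estimators in that theorem is therefore essential.

The estimator used to prove breakdown is built for the purpose, like Hodges' estimator. The loss of robustness also occurs for a natural one. The following is the median version of the match length estimator of $1/h$ (here in bits), see Grassberger (1989) and Shields (1992).

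**Example 1.** *Let the $Z_i$ be independent and uniform on $\{0,1\}$. For $y\in\{0,1\}^n$ let $R_k(y)$ be the number of $i\le n-k+1$ such that the word $y_i\dots y_{i+k-1}$ also occurs at another position of $y$. Put*
$$S_n(y)=\frac{\max\{k:R_k(y)\ge n/2\}}{\log_2n}.$$
*Then $(S_n)$ is qualitatively robust and $S_n(\mathbf W_n)\to1$ in probability. Its moving block bootstrap approximation with $m=n$ is not qualitatively robust for any block length with $b_n/\log n\to\infty$ and $b_n=o(n)$.*

The next theorem shows that the Bernoulli assumption in Theorem 2.7 cannot be weakened.

**Theorem 2.9.** *A stationary ergodic process is Bernoulli if and only if the moving block bootstrap with $m=n$ preserves robustness for all $b_n\to\infty$ with $b_n=o(\log n)$. More precisely, if the process is not Bernoulli, then there is a sequence $\beta_n\to\infty$ such that the scheme breaks down whenever $b_n\to\infty$ and $b_n\le\beta_n$.*

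For processes which are not Bernoulli, we do not decide the block lengths between $\beta_n$ and the entropy threshold.

**Remark 2.10.** One outlier can be enough. Consider the moving block bootstrap with $m=n$ in the situation of Theorem 2.7(1), and suppose that $\Pr(Z_1=z^\circ)=0$ for some $z^\circ\in\mathcal Z$. Then there are continuous robust estimators with values in $[0,1]$ for which, along a subsequence, replacing $Z_1$ by $z^\circ$ changes the limit of $\mathbb ES_n(\mathbf W_n^*)$ from $0$ to $1-e^{-1}$.

## 3 Proofs

We write $\psi(s)=\min\{1,\max\{s,0\}\}$. Properties (a) and (b) of Definition 2.2 hold if and only if the distance in their conclusion tends to $0$ for every sequence $(Q_n)$ with $\bar\rho_n(P_n,Q_n)\to0$.

If $\mathbf W_n$ and a contaminated sample $\tilde{\mathbf W}_n$ are coupled, we resample both with the same indices. Then (2) gives
$$\mathbb E\rho_m(\mathbf W_n^*,\tilde{\mathbf W}_n^*)\le C\,\mathbb E\rho_n(\mathbf W_n,\tilde{\mathbf W}_n). \tag{6}$$
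By Markov's inequality, $Q(A)\le P_m(A^\delta)+\bar\rho_m(P_m,Q)/\delta$. Hence
$$Q^{(n)}(A_n^{\delta_n})\to0\quad\text{if $(A_n)$ is remote, }\ \delta_n\to0\ \text{ and }\ \bar\rho_m(P_m,Q^{(n)})\to0. \tag{7}$$
We also use that $\bar\rho_m$ is convex, and that a coupling of some of the coordinates extends to a coupling of all of them, at a cost of at most $1/m$ for each further coordinate.

### 3.1 Proof of Theorem 2.4

The first lemma is a form of the relation between robustness and resistance studied by Boente et al. (1987). Let
$$O_n(\delta,\varepsilon)=\{x\in\mathcal Z^m:\ \text{there is $y$ with }\rho_m(x,y)<\delta\text{ and } d_H(S_m(x),S_m(y))>\varepsilon\}.$$
This set is analytic, hence universally measurable.

**Lemma 3.1.** *If $(S_n)$ is qualitatively robust with tight laws, then $P_m(O_n(\delta_n,\varepsilon))\to0$ for all $\varepsilon\in(0,1)$ and $\delta_n\to0$.*

**Proof:** Suppose that the probability is at least $c>0$ along a subsequence. By tightness, a fixed finite family of $N$ balls of radius $\varepsilon/3$ carries mass at least $1-c/2$ under every $\mathcal L_{P_m}(S_m)$. So one of these balls, with centre $a_n$, has a preimage which meets $O_n(\delta_n,\varepsilon)$ in a set $E_n$ with $P_m(E_n)\ge c/(2N)$.

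By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), the point $y=y(x)$ in the definition of $O_n$ can be chosen as a universally measurable function of $x$. Let $Q^{(n)}$ be the image of $P_m$ under the map which equals $y(x)$ on $E_n$ and $x$ elsewhere. Then $\bar\rho_m(P_m,Q^{(n)})\le\delta_n$. But the expectation of $\min\{1,d_H(a_n,S_m)\}$ is larger under $Q^{(n)}$ than under $P_m$ by at least $c\varepsilon/(6N)$. This contradicts robustness. $\square$

**Proof of Theorem 2.4:** *Part 1.* Let $(S_n)$ be robust with tight laws, let $\bar\rho_n(P_n,Q_n)\to0$, and couple the samples optimally. By (6) there are $\delta_n\to0$ with $\Pr(\rho_m(\mathbf W_n^*,\tilde{\mathbf W}_n^*)\ge\delta_n)\to0$.

Fix $\varepsilon\in(0,1)$ and let $A_n$ be the closure of $O_n(\delta_n,\varepsilon)$. The triangle inequality gives $A_n^{\delta'}\subset O_n(\delta_n+\delta',\varepsilon/2)$. So $(A_n)$ is remote by Lemma 3.1, and $\Pr(\mathbf W_n^*\in A_n)\to0$. It follows that
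$$D_n:=d_H(S_m(\mathbf W_n^*),S_m(\tilde{\mathbf W}_n^*))\to0\quad\text{in probability}.$$
Therefore
$$d_{\rm BL}\big(\mathcal L(\mathcal L_{P_n^*}(S_m)),\mathcal L(\mathcal L_{Q_n^*}(S_m))\big)\le\mathbb E\,d_{\rm BL}(\mathcal L_{P_n^*}(S_m),\mathcal L_{Q_n^*}(S_m))\le\mathbb E\min\{2,D_n\}\to0 .$$
The second sentence of part 1 follows from (7).

*Part 2.* If $\bar\rho_n(P_n,Q_n)\to0$, then (6) and the assumption give $\mathbb E\bar\rho_m(Q_n^*,P_m)\to0$. By robustness, both $\mathcal L_{P_n^*}(S_m)$ and $\mathcal L_{Q_n^*}(S_m)$ are at distance $o(1)$, in probability, from the deterministic measure $\mathcal L_{P_m}(S_m)$. This gives (b).

*Part 3.* Pass to a subsequence along which $m_n$ is strictly increasing and $\overline P_n(A_n)\to c:=\limsup\overline P_n(A_n)$. Choose $z^\circ$ with $\sigma:=\int d(z,z^\circ)\,dP(z)>0$, and put $F(y)=\frac1m\sum_jd(y_j,z^\circ)$. By (2) and (3) we can choose $\eta_n\to0$ so slowly that $\kappa_n/\eta_n^2\to0$ and $(F(\mathbf W_n^*)-\sigma)/\eta_n\to0$ in probability. Define
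$$S_m(y)=\psi\Big(\frac{\sigma-F(y)}{\sigma\eta_n}\Big)\,\psi\Big(2-\frac{\rho_m(y,A_n)}{\sqrt{\eta_n}}\Big) \tag{8}$$
along the subsequence, and $S_k=0$ for all other sample sizes. These maps are continuous, and $S_m$ vanishes outside $A_n^{2\sqrt{\eta_n}}$. By (7) they tend to $0$ in probability under any laws at distance $o(1)$ from $P_m$. Hence they are qualitatively robust.

The first factor of (8) tends to $0$ in probability at $\mathbf W_n^*$, so $\mathbb ES_m(\mathbf W_n^*)\to0$.

Now replace $Z_i$ by $z^\circ$ when $\zeta_i=1$, where the $\zeta_i$ are independent indicators with mean $\eta_n$. Then $\bar\rho_n(P_n,Q_n)\le\eta_n$, and
$$F(\tilde{\mathbf W}_n^*)-(1-\eta_n)F(\mathbf W_n^*)=\frac1m\sum_{j=1}^m(\eta_n-\zeta_{I_j})\,d(Z_{I_j},z^\circ)$$
has second moment at most $\kappa_n$. So the first factor of (8) tends to $1$ in probability at $\tilde{\mathbf W}_n^*$. The second factor equals $1$ there if $\mathbf W_n^*\in A_n$ and $\rho_m(\mathbf W_n^*,\tilde{\mathbf W}_n^*)\le\sqrt{\eta_n}$. By (6), the latter event has probability tending to $1$. Thus $\liminf\mathbb ES_m(\tilde{\mathbf W}_n^*)\ge c$.

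The mean is a bounded Lipschitz function on $\mathcal M([0,1])$, so (b) fails. If $c=1$, the two bootstrap approximations tend to $\delta_0$ and $\delta_1$. $\square$

### 3.2 Proofs of Section 2.1

**Proof of Theorem 2.6:** Condition (2) is clear. Condition (3) holds because the conditional variance of the average is $O(1/n)$. Coupling coordinatewise gives
$$\mathbb E\bar\rho_n(P_n^*,P^{\otimes n})\le\mathbb E\bar\rho_1(\mathbb P_{\mathbf W_n},P)\to0,\qquad \bar\rho_n(P_n,P^{\otimes n})\le\Delta_n:=\frac1n\sum_{i=1}^n\bar\rho_1(P^i,P). \tag{9}$$
Under (4) we have $\Delta_n\to0$, and Theorem 2.4(2) applies.

Otherwise $\Delta_n\ge c>0$ along a subsequence. Choose $1$-Lipschitz functions $f_i$ with $\int f_i\,dP=0$ and $\int f_i\,dP^i=\bar\rho_1(P^i,P)$. Then $F_n(x)=\frac1n\sum_if_i(x_i)$ is $1$-Lipschitz for $\rho_n$. By Chebyshev's inequality, $F_n-\Delta_n\to0$ in probability under $P_n$, and $F_n\to0$ in probability under $P^{\otimes n}$. By (9) the latter also holds under $\overline P_n$.

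Put $A_n=\{F_n\le c/2\}$ along the subsequence and $A_n=\emptyset$ elsewhere. This sequence is remote and $\limsup\overline P_n(A_n)=1$. Theorem 2.4(3) applies. $\square$

### 3.3 Proofs of Section 2.2

We use the Shannon–McMillan theorem in the following form. Consider a finite-valued stationary ergodic process with entropy $h_0$ and $k$-dimensional marginals $\mu_k$, and let $\tau>0$. There are sets $\mathcal T_k$ of *typical* words with $|\mathcal T_k|\le e^{k(h_0+\tau)}$ and $\mu_k(\mathcal T_k)\to1$. Sets of at most $e^{k(h_0-\tau)}$ words have $\mu_k$-probability tending to $0$.

A *quantizer* is a Borel map $\phi$ from $\mathcal Z$ to a finite set $\mathbb A$ which is almost surely continuous at $Z_1$. The set $\mathbb A$ carries the discrete metric. Using a countable base of balls with null boundaries, we obtain quantizers $\phi_1,\phi_2,\dots$ whose partitions increase and generate the Borel $\sigma$-algebra. The entropies of the processes $(\phi_j(Z_i))_i$ increase to $h$.

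**Lemma 3.2.** *Let $\phi$ be a quantizer, let $U_i=\phi(Z_i)$ have entropy $h_0$, and let $C_n\subset\mathbb A^m$.*

1. *If $|C_n|\le e^{m(h_0-\tau)}$ for some $\tau>0$ and all large $n$, then $(C_n)$ is remote for $(U_i)$.*
2. *If $(C_n)$ is remote for $(U_i)$, then the closures $A_n$ of $\{y:(\phi(y_j))_j\in C_n\}$ are remote for $(Z_i)$.*

**Proof:** A ball of radius $o(1)$ in $\mathbb A^m$ has $e^{o(m)}$ elements, which gives part 1.

For part 2 let $\delta_n\to0$. Let $G_n$ be the set of $z$ such that $\phi$ is not constant on the open ball of radius $\sqrt{\delta_n}$ around $z$. Then $\Pr(Z_1\in G_n)\to0$. On the event $\mathbf W_m\in A_n^{\delta_n}$,
$$\rho_m\big((U_1,\dots,U_m),C_n\big)\le\frac1m\#\{i\le m:Z_i\in G_n\}+\sqrt{\delta_n}.$$
The right side tends to $0$ in probability. As $(C_n)$ is remote, $P_m(A_n^{\delta_n})\to0$. $\square$

Let $\nu$ be the number of blocks used. We call the boundary between two consecutive blocks a *junction*, and $I_j$ the *source* of position $j$. A *window* is an interval of positions.

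**Lemma 3.3.** *Under (5), the block bootstrap satisfies (2) and (3). Moreover, there is a constant $K$ such that, for all functions $\chi\ge0$,*
$$\frac1m\,\mathbb E\sum_{j\le\nu}\chi(L_j)\le\frac Kb\,\mathbb E\chi(L). \tag{10}$$

**Proof:** Let $\mathbb EL^2\le K_0b^2$. Wald's identity, applied to the $L_j$ and to their squares, gives
$$b\,\mathbb E\nu\le m+\mathbb EL_\nu\le m+b\sqrt{K_0\mathbb E\nu}.$$
Hence $\mathbb E\nu\le2m/b+K_0\le(2+K_0)m/b$. Wald's identity for the $\chi(L_j)$ now gives (10).

By (10), the blocks longer than $n$ fill an expected fraction $O(b/n)$ of the resample. Each $I_j$ is uniform. Given the lengths, sources in different blocks are independent, and those within a block of length at most $n$ are distinct. So $C=1$ and $\kappa_n\le1/m+1/n+O(b/n)$.

For (3) let $P$ be the law of $Z_1$ and assume $\int f\,dP=0$. By the mean ergodic theorem,
$$\omega(l):=\max_{k\le l}\mathbb E\Big|\sum_{i\le k}f(Z_i)\Big|=o(l).$$
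A block of length $l\le n$ consists of at most two stretches of the process, so it contributes at most $2\omega(l)$ to $\mathbb E|\sum_jf(Z_{I_j})|$. Since $\mathbb E\omega(L)=o(b)$, (10) gives (3). $\square$

**Proof of Theorem 2.7(1):** Along a subsequence, to which we restrict ourselves, there is $c>0$ with
$$m\ge cn,\qquad\Pr\big(L>(h^{-1}+c)\log n\big)\ge c .$$
Choose a quantizer $\phi$ such that $U_i=\phi(Z_i)$ has entropy $h_0$ with $h_0(h^{-1}+c)>1$. Then choose $\theta\in(0,1)$ with $(1-\theta)h_0(h^{-1}+c)>1$. Put
$$B_0=\max\{b/2,\ (h^{-1}+c)\log n\},\qquad B=\lfloor(1-\theta)B_0\rfloor .$$
The Paley–Zygmund inequality gives $\Pr(L\ge b/2)\ge1/(4K_0)$. Hence $\Pr(L\ge B_0)\ge c_1$ for a constant $c_1>0$. By Markov's inequality $B_0\le b/c_1$, so $B\asymp b$. By the choice of $\theta$ there is $\gamma>0$ such that, for large $n$,
$$\log(2n)\le(h_0-\gamma)B. \tag{11}$$
Let $U^*\in\mathbb A^m$ be the quantized resample.

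*Step 1: the resample contains many repetitions.* We claim that for some $p>0$ and $t=\lceil pm/B\rceil$, the string $U^*$ has the following property with probability tending to $1$.

(R) There are $t$ disjoint windows of length $B$, each of which carries the same word as a window starting between $1$ and $2n$ places earlier.

Note that $m/b\to\infty$. By Chebyshev's inequality, with probability tending to $1$ the first $\lfloor m/(2b)\rfloor$ blocks have total length at most $m$, and at least $N=\lceil c_1m/(4b)\rceil$ of them have length at least $B_0$. Condition on such lengths and select $N$ of these long blocks.

Divide $\{1,\dots,m\}$ into $G=\lceil m/n\rceil$ intervals of length at most $n$. Divide the circle into $M=\lceil n/\lfloor\theta B_0\rfloor\rceil$ arcs of at most $\theta B_0$ points. The *class* of a selected block is the pair formed by the interval in which it starts and the arc containing its $T_j$.

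The sources of two blocks of the same class have a common arc of length $B$, which begins within the first $\theta B_0$ places of either block. So the later block contains a window as in (R). It therefore suffices to bound $N-X$ from below, where $X$ is the number of occupied classes.

We have $M\to\infty$ and $GM\asymp m/b$. Hence $\lambda=N/(GM)$ stays in a compact subset of $(0,\infty)$. Apply Jensen's inequality first to the probabilities of the arcs and then to the numbers of selected blocks in the intervals. This gives
$$\mathbb EX\le GM\big(1-(1-1/M)^{N/G}\big)=N\Big(\frac{1-e^{-\lambda}}{\lambda}+o(1)\Big)\le(1-c_2)N$$
for a constant $c_2>0$. Changing one $T_j$ changes $X$ by at most $1$, so $\operatorname{Var}X\le N$ by the Efron–Stein inequality. Thus $N-X\ge c_2N/2$ with probability tending to $1$. As $N\asymp m/B$, the claim follows.

*Step 2: the resample is locally typical.* Define $\tau$ by $\tau(1+\log|\mathbb A|)=\gamma p/2$, and let $k=\lfloor\sqrt B\rfloor$. Cut $\{1,\dots,m\}$ into $\lfloor m/k\rfloor$ cells of length $k$ and a remainder. At most $\nu$ cells contain a junction, and $\mathbb E\nu=o(m/k)$. Given the lengths, any other cell carries a word outside $\mathcal T_k$ with probability at most $k/n+1-\mu_k(\mathcal T_k)=o(1)$. So, with probability tending to $1$, $U^*$ satisfies:

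(T) At most $\tau m/k$ cells carry a word outside $\mathcal T_k$.

*Step 3: counting.* Let $C_n$ be the set of strings with (R) and (T). Such a string can be reconstructed from left to right from the following data:

- the positions of the $t$ windows, with $\binom mt=e^{o(m)}$ choices;
- their lags, with $(2n)^t\le e^{(h_0-\gamma)tB}$ choices by (11);
- the set of atypical cells, their contents and the remainder, with at most $2^{m/k}|\mathbb A|^{\tau m+k}$ choices;
- the contents of the typical cells which are not contained in one of the $t$ windows, with at most $e^{(h_0+\tau)(m-tB+2tk)}$ choices.

Since $tB=pm+o(m)$ and $tk=o(m)$,
$$\log|C_n|\le m\big(h_0-\gamma p+\tau(1+\log|\mathbb A|)\big)+o(m)=m\big(h_0-\gamma p/2+o(1)\big).$$
By Lemma 3.2 we obtain a remote sequence with $\limsup\overline P_n(A_n)=1$. Lemma 3.3 and Theorem 2.4(3) finish the proof. $\square$

**Proof of Theorem 2.7(2):** Every subsequence has a further subsequence along which either $m/n\to0$ or $m/n$ is bounded away from $0$. We show that $\bar\rho_m(\overline P_n,P_m)\to0$ in the first case, and that $\mathbb E\bar\rho_m(P_n^*,P_m)\to0$ in the second. By convexity and Theorem 2.4, this proves all assertions.

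*Step 1: reduction to a finite range of dependence.* Fix $\varepsilon>0$. Choose a finite-valued Borel map $\phi:\mathcal Z\to\mathcal Z$ with $\mathbb Ed(Z_0,\phi(Z_0))<\varepsilon/2$. For large $r$ there is a process $V_i=g'(\xi_{i-r},\dots,\xi_{i+r})$, with the same finite set of values, for which $\Pr(V_0\ne\phi(Z_0))$ is as small as we wish. By Fano's inequality we can thus arrange that
$$\mathbb Ed(Z_0,V_0)\le\varepsilon,\qquad h'\le h+\varepsilon,$$
where $h'<\infty$ is the entropy of $(V_i)$. By (6), replacing $(Z_i)$ by $(V_i)$ changes each of the two distances in question by at most $2\varepsilon$.

Let $\mu_k$ be the marginals of $(V_i)$. Let $l_1,\dots,l_\nu$ be the block lengths after cutting, and put $\Pi=\bigotimes_{j\le\nu}\mu_{l_j}$. Delete the last $2r$ positions of each block, or the whole block if it is shorter. On the remaining positions $\Pi$ and $\mu_m$ agree. Hence, by (10),
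$$\mathbb E\bar\rho_m(\Pi,\mu_m)\le2r\,\mathbb E\nu/m\to0. \tag{12}$$

*Step 2: the case $m/n\to0$.* Condition on the lengths. Call a position *good* if its block does not pass from $n$ to $1$, and if its source has distance more than $2r$ from all sources in other blocks. A given position fails to be good with probability at most $(4r+2)m/n$.

Now condition on the $T_j$ as well. The good entries of different blocks depend on disjoint sets of the $\xi_i$. By stationarity they therefore have the same joint law as under $\Pi$. By convexity, the law of the resample of $(V_i)$ given the lengths is within $(4r+2)m/n$ of $\Pi$. With (12) this gives $\limsup\bar\rho_m(\overline P_n,P_m)\le2\varepsilon$.

*Step 3: the case $\liminf m/n>0$.* Let $\hat\mu_l$ be the empirical law of the $n$ circular words of length $l$ in $V_1,\dots,V_n$. Put $k=\lfloor\log n/(h'+2\varepsilon)\rfloor$, and take typical sets with $|\mathcal T_k|\le e^{k(h'+\varepsilon)}$.

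Words of length $k$ which start at least $k+2r$ places apart are independent. So the relative frequency of a word $w$ among $V_i\dots V_{i+k-1}$, $i\le n$, has variance at most $(2k+4r)\mu_k(w)/n$. Summing over $\mathcal T_k$ with the Cauchy–Schwarz inequality gives
$$\mathbb E\|\hat\mu_k-\mu_k\|_{\rm TV}\le\frac kn+1-\mu_k(\mathcal T_k)+\Big(\frac{(2k+4r)|\mathcal T_k|}{n}\Big)^{1/2}\to0 .$$
Given the data and the lengths, the resample of $(V_i)$ has law $\bigotimes_j\hat\mu_{l_j}$. Coupling the first $\min\{k,l_j\}$ entries of each block yields
$$\bar\rho_m\Big(\bigotimes_j\hat\mu_{l_j},\Pi\Big)\le\|\hat\mu_k-\mu_k\|_{\rm TV}+\frac1m\sum_{j\le\nu}(L_j-k)_+ .$$

We have $\lim(1+4\varepsilon/h)k/\log n>1/h$. For finite $h$ this follows from $h'\le h+\varepsilon$, and for $h=\infty$ from $h'<\infty$. So (1) gives $\Pr(L>(1+4\varepsilon/h)k)\to0$. Using $\mathbb EL^2=O(b^2)$ on this event, we get
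$$\mathbb E(L-k)_+\le(4\varepsilon/h)\,b+o(b).$$
By (10), (12) and convexity,
$$\limsup\mathbb E\bar\rho_m(P_n^*,P_m)\le2\varepsilon+4K\varepsilon/h .$$
In both cases the claim follows as $\varepsilon\to0$. $\square$

**Proof of Example 1:** *The estimator is robust.* Always $R_k\ge n-k+1-2^k$, so $S_n\ge1-o(1)$ uniformly.

Let $k=\lceil(1+\varepsilon)\log_2n\rceil$. If $R_k(y)\ge n/2$, then at least $n/4$ windows of length $k$ repeat an earlier one, and $t=\lceil n/(4k)\rceil$ of these can be chosen disjoint. There are at most $\binom ntn^t2^{n-tk}\le2^{(1-\gamma)n}$ such strings, for some $\gamma=\gamma(\varepsilon)>0$ and large $n$. By Lemma 3.2 and (7), $S_n\to1$ in $Q_n$-probability whenever $\bar\rho_n(P_n,Q_n)\to0$.

*The clean resample.* Fix $s\in(0,1)$ and let $k=\lfloor sb\rfloor$. We claim that, in probability,
$$R_k(\mathbf W_n^*)/n\to F(s):=(1-s)(1-e^{-(1-s)}). \tag{13}$$
Let $N_v$ be the number of blocks whose sources contain the arc $v,\dots,v+k-1$. It is asymptotically Poisson, and $\mathbb EN_v\to1-s$. Clearly
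$$R_k(\mathbf W_n^*)\ge\sum_vN_v1_{\{N_v\ge2\}}.$$
This sum has mean $nF(s)+o(n)$. Moving one block changes it by at most $4b$, so its variance is $O(nb)=o(n^2)$. For (13) it remains to show that $\mathbb ER_k(\mathbf W_n^*)\le nF(s)+o(n)$.

Let $q=\lceil3\log_2n\rceil=o(b)$. Two given circular words of length $q$ in the data agree with probability $2^{-q}$. So with probability tending to $1$ all these words are distinct, and $T_{j+1}\not\equiv T_j+b\pmod n$ for all $j<\nu$. We work on this event.

For a window $J$ of length $k$ starting at position $i$, put $o_J(u)=I_{i+u}-u\bmod n$ for $0\le u<k$. This function is constant if $J$ contains no junction, and otherwise it jumps exactly once. Suppose that $J'\ne J$ carries the same word, and cut $\{0,\dots,k-1\}$ at the jumps of $o_J$ and $o_{J'}$. Then $o_J=o_{J'}$ on every piece of length at least $q$. There are three cases.

- *$J$ contains no junction.* Then $o_{J'}=o_J$ except on an end piece shorter than $q$. So the sources of another block contain those of $J$, shortened by $q$ at both ends. This has probability $1-e^{-(1-s)}+o(1)$, and there are $(1-s)n+o(n)$ such windows.
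- *$J$ has a junction within $2q$ of one of its ends.* There are $O(qn/b)=o(n)$ such windows.
- *$J$ has a junction elsewhere.* Then $o_J=o_{J'}$ on a piece to the left and on a piece to the right of this junction. So both functions take the same two values in the same order, and their jumps are less than $q$ apart. Hence the block in which $J$ starts has its last source within $q$ of the last source of another block. This has probability $O(q/b)=o(1)$.

This proves (13).

*The contaminated resample.* Fix $\delta\in(0,1)$ and set the first $\lfloor\delta n\rfloor$ observations to $0$. Then
$$R_k(\tilde{\mathbf W}_n^*)\ge\sum_{v\le\delta n-k}N_v+\sum_{v>\delta n}N_v1_{\{N_v\ge2\}}-1 .$$
As above, the right side divided by $n$ tends in probability to $F_\delta(s)=\delta(1-s)+(1-\delta)F(s)>F(s)$.

The function $F$ decreases strictly from $1-e^{-1}>1/2$ to $0$. So there are $s_1<s_2$ with $F(s_1)<1/2<F_\delta(s_2)$. With probability tending to $1$,
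$$S_n(\mathbf W_n^*)\le\frac{s_1b}{\log_2n},\qquad S_n(\tilde{\mathbf W}_n^*)\ge\frac{s_2b-1}{\log_2n}.$$
The gap between these bounds tends to infinity. The map $\mu\mapsto\int\psi(x-s_1b/\log_2n)\,d\mu(x)$ has bounded Lipschitz norm at most $3$. It shows that the distance in Definition 2.2(b) is at least $1/3-o(1)$, however small $\delta$ is. $\square$

**Proof of Theorem 2.9:** For a Bernoulli process apply Corollary 2.8. A constant process has $P_n^*=P_n$, and Theorem 2.4(2) applies. For the converse we use two results from ergodic theory.

- If all the processes $(\phi_j(Z_i))_i$ are Bernoulli, then so is $(Z_i)$. This holds because factors of Bernoulli shifts, and increasing limits of Bernoulli factors, are Bernoulli (Ornstein, 1974).
- For a finite-valued stationary ergodic process with marginals $\mu_k$, put $D(b)=\sup_{q\ge1}\bar\rho_{qb}(\mu_{qb},\mu_b^{\otimes q})$. If $D(b)\to0$, then the process is almost block independent and hence Bernoulli (Shields, 1979; 1996, Section IV.1).

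Suppose that $(Z_i)$ is not Bernoulli. Then $U_i=\phi(Z_i)$ is not Bernoulli for some quantizer $\phi$. Write $U=(U_1,\dots,U_n)$, and let $U^*$ be its resample. It suffices to find $c>0$ and functions $F_n$ on $\mathbb A^n$, with bounded Lipschitz constants for $\rho_n$, such that
$$\Pr(F_n(U)>c)\to1,\qquad\Pr(F_n(U^*)\le c/2)\to1. \tag{14}$$
Indeed, the sets $\{F_n\le c/2\}$ are then remote, and Lemma 3.2(2) and Theorem 2.4(3) apply.

*Case 1: some power of the shift is not ergodic for $(U_i)$.* Then the shift has an eigenfunction of modulus $1$ with an eigenvalue $\lambda\ne1$. Approximate it within $1/4$ in $L^1$ by $f(U_1,\dots,U_r)$ with $|f|\le1$. Put
$$F_n(u)=\Big|\frac1n\sum_{i=0}^{n-r}\lambda^{-i}f(u_{i+1},\dots,u_{i+r})\Big| .$$
This function is $2r$-Lipschitz, and $\liminf F_n(U)\ge3/4$ almost surely by the ergodic theorem.

For $U^*$, discard the terms whose window is not contained in a complete block. They contribute $O(r/b+b/n)$. Given the data, all remaining values of $f$ have the same mean. Summing the geometric series within each block shows that the remaining average has conditional mean $O(1/b)$. Its conditional variance is at most $b/n$. So (14) holds with $c=1/2$, and we may take $\beta_n=\sqrt n$.

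*Case 2: all powers of the shift are ergodic.* We first show that
$$D(B)\le2D(b)+2b/B\qquad\text{for }B\ge b.$$
Cut $\{1,\dots,qB\}$ into consecutive cells of length $b$, and keep the cells which lie inside one of the $q$ blocks of length $B$. At most $2qb$ positions are lost. On the kept cells, each of $\mu_{qB}$ and $\mu_B^{\otimes q}$ can be coupled to independent $\mu_b$-distributed cells with at most $qB\,D(b)$ expected mismatches. This proves the inequality. Since $D(B)$ does not tend to $0$, there is $c>0$ with $D(b)>c$ for all $b$.

By duality, for each $b$ there are $q=q(b)$ and a $1$-Lipschitz function $f_b$ on $\mathbb A^{qb}$ with
$$\int f_b\,d\mu_b^{\otimes q}=0,\qquad\int f_b\,d\mu_{qb}>c .$$
For $n\ge qb$ let $F_{n,b}$ be the average of $f_b$ over the first $\lfloor n/(qb)\rfloor$ disjoint windows of length $qb$. It is $2$-Lipschitz.

Fix $b$ and let $n\to\infty$. The $qb$-th power of the shift is ergodic, so $\Pr(F_{n,b}(U)>c)\to1$. For block length $b$, the windows of $U^*$ are conditionally i.i.d. with law $\hat\mu_b^{\otimes q}$, and the empirical law $\hat\mu_b$ tends to $\mu_b$ almost surely. So $\Pr(F_{n,b}(U^*)\le c/2)\to1$.

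Choose strictly increasing $n(b)\ge q(b)\,b^2$ such that both probabilities exceed $1-1/b$ for all $n\ge n(b)$. Put $\beta_n=\max\{b:n(b)\le n\}$ for $n\ge n(1)$. If $b_n\to\infty$ and $b_n\le\beta_n$, then $F_n=F_{n,b_n}$ satisfies (14). $\square$

**Proof of Remark 2.10:** Let $(A_n)$ be the remote sequence from the proof of Theorem 2.7(1). Choose $r_n>0$ with $n\Pr(d(Z_1,z^\circ)<r_n)\to0$, and replace (8) by
$$S_n(y)=\psi\big(1-\min_jd(y_j,z^\circ)/r_n\big)\,\psi\big(2-\sqrt n\,\rho_n(y,A_n)\big).$$
These estimators are continuous, and they are robust by (7). With probability tending to $1$ no clean observation lies within $r_n$ of $z^\circ$, and then $S_n(\mathbf W_n^*)=0$.

Now replace $Z_1$ by $z^\circ$. By (6), along the subsequence the second factor equals $1$ at $\tilde{\mathbf W}_n^*$ with probability tending to $1$. On the event above, the first factor is the indicator that the index $1$ is resampled. This has probability $1-\prod_j(1-l_j/n)\to1-e^{-1}$. $\square$
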